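\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Optimal drift estimation for locally stable SDE with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study drift estimation for a scalar stochastic differential equation with smooth coefficients and locally $\al$-stable noise, observed at $n$ equidistant times in a fixed interval. Both the scale coefficient $\sigma$ and the law of the noise are unknown. The known theory of the least absolute deviation estimator requires a driftless noise with a symmetric stable part and a nuisance part of index $\beta<\al/2$. We show that the need for these conditions depends on the position of $\sigma$ relative to the drift family.

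If $\sigma$ is transversal to the family, none of them is needed. An estimator built from medians is asymptotically mixed normal for every noise attracted in small time to a non-Gaussian stable law (with an anti-concentration condition if $\al\le1/4$). For stable noise with arbitrary drift and skewness its rate is $n^{1/\al-1/2}$, $\sqrt n/\log n$ or $\sqrt n$, and this rate is optimal.

If $\sigma$ is a direction of an identifiable drift family, the threshold $\al/2$ is intrinsic. For driftless noise with a symmetric stable part and $\al/2<\beta<\min(\al,1)$, the minimax error is asymptotic to an explicit constant times $(n\log n)^{-(1-\beta)/\al}$. One estimator attains this constant without knowing $\al$, $\beta$ or $\sigma$. For $1\le\beta<\al$ no estimator is uniformly consistent.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of $\theta\in\Theta\subset\R^m$ in the stochastic differential equation (SDE)
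\begin{equation}\label{sde}
dX_t=a(\theta;X_t)\,dt+\sigma(X_{t-})\,dZ_t,\qquad X_0=x_0,
\end{equation}
from the sample $(X_{ih})_{i=0}^n$, $h=1/n$. The function $\sigma$ is unknown. So is the law of the L\'evy process $Z$, except that it is close in small time to an $\al$-stable law with $\al\in(0,2)$.

Kulyk and Masuda \cite{KM} proved that the least absolute deviation (LAD) estimator is asymptotically mixed normal at the rate $n^{1/\al-1/2}$. They put three restrictions on the noise. Its L\'evy measure is $\mu_\al+\nu$ with $\mu_\al$ stable and \emph{symmetric}. The nuisance part $\nu$ has \emph{index $\beta<\al/2$}. Finally, $Z$ has \emph{no drift of its own}, since such a drift adds an unknown multiple of the unknown function $\sigma$ to $a(\theta;\cdot)$. They question whether $\theta$ can be estimated at all without the last restriction.

We determine what can be achieved beyond these restrictions. Each of them serves to centre the law of $Z_h$. But $Z$ is the same process at every position $x$, so any error in its centring affects the drift only in the direction of $\sigma$. This leads to two cases.

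\begin{itemize}
\item \emph{Transversal case}: no change of $\theta$ imitates a multiple of $\sigma$. Then all three restrictions can be removed. Theorem \ref{t1} gives an asymptotically mixed normal estimator, and a pivotal Studentized version of it, on the whole small-time domain of attraction of a stable law. For $\al\le1/4$ we keep a weak form of a regularity condition of \cite{KM}. The rate is not always that of the LAD estimator. Skewness costs a logarithm at $\al=1$, and for $\al<1$ a nonzero drift in the noise lowers the rate to $\sqrt n$. Theorem \ref{t2} shows that these losses are unavoidable, even for a known stable noise.

\item \emph{Tangential case}: $\sigma$ is a direction of the drift family, as for an Ornstein--Uhlenbeck process with an intercept. Here we keep the symmetry of $\mu_\al$ and the absence of drift, and we let $\beta$ exceed $\al/2$. Suppose that $|\nu|(|z|>r)\le Lr^{-\beta}$ with $\beta<\min(\al,1)$. Theorem \ref{t3} shows that the minimax error in the coefficient of $\sigma$ is asymptotic to
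\[
L\int_0^{\pi/2}\frac{\cos r}{r^\beta}\,dr\ \Big\{\Big(\frac\beta\al-\frac12\Big)n\log n\Big\}^{-(1-\beta)/\al},
\]
and that it is attained adaptively. For $1\le\beta<\al$, uniform consistency is impossible.
\end{itemize}

For analytic coefficients and a drift linear in $\theta$, the two cases are exhaustive (Example \ref{ex:dich}). Unlike \cite{KM}, we treat only a fixed horizon, and we ask for smooth rather than H\"older coefficients.

LAD estimation from high-frequency data goes back to \cite{M10}, and stable quasi-likelihoods with a parametric scale were developed in \cite{M19,CG}. Skewed noise was treated in parametric models: L\'evy processes in \cite{IKM}, and the stable Ornstein--Uhlenbeck process with $\al>1$ in \cite{KaM}. The threshold $\al/2$ also governs the identifiability of a second Blumenthal--Getoor index \cite{AJ}. The closest predecessor of Theorem \ref{t3} is the work of Jacod and Rei\ss{} \cite{JR}, who found a minimax rate of the form $(n\log n)^{c}$, without the constant, for integrated volatility. From them we take the use of the empirical characteristic function at a logarithmically enlarged frequency, and the matching of two exponents on a band. Exact constants under dominating bias are familiar in deconvolution \cite{BT}.

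Several other ideas are borrowed. Adding a multiple of the scale to the regression function was proposed in \cite{NS} for conditionally heteroskedastic time series. Least squares on cumulated residuals is in the spirit of \cite{DL}. Differencing to suppress the drift comes from \cite{Tod}, and our choice of frequency is Lepski's method \cite{Lep}. The lower bounds use a variant of Cl\'ement's Hellinger approximation \cite{Cl}.

Section \ref{s2} lists the assumptions and Section \ref{s3} states the results. Sections \ref{s4} and \ref{s5} prove the upper bounds, and Section \ref{s6} the lower bounds. Appendix \ref{sA} contains the Hellinger approximation, and Appendix \ref{sB} solves the extremal problem behind the constant.

\paragraph{Conventions.} The positive constants $C,c$ may change from line to line, and $x_n\asymp y_n$ means $cy_n\le x_n\le Cy_n$. We write $A^{\otimes2}=AA^\top$. The space $C^{l,1}$ consists of the functions whose derivatives of order $0,\dots,l$ are bounded and Lipschitz. ``With high probability'' means with probability tending to one. Minimizers are chosen measurably. The median of an even number of values is the lower one. Thus a median is monotone in each argument, commutes with non-decreasing maps, and is $1$-Lipschitz for the maximum norm.

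\section{Setup and assumptions}\label{s2}

The set $\Theta$ is bounded, open and convex, and $\theta_0\in\Theta$ is the true value. We write $\E e^{\ii uZ_t}=e^{-t\psi(u)}$, where
\[
\psi(u)=-\ii bu+\int(1-e^{\ii uz}+\ii uz1_{|z|\le1})\,\mu(dz),\qquad b\in\R,
\]
and we put $\bar\mu(r)=\mu(|z|>r)$. The first assumption involves an integer $p\ge2$.

\begin{asm}[Coefficients]\label{A1}
The function $\sigma$ is Lipschitz and bounded, and $\inf\sigma>0$. The functions $a$ and $\nabla_\theta a$ are continuous on $\overline\Theta\times\R$, and $a(\theta;\cdot)$ is Lipschitz uniformly in $\theta$. For every $R$, the functions $\sigma$, $a(\theta;\cdot)$ and $\nabla_\theta a(\theta;\cdot)$ are bounded in $C^{p-2,1}[-R,R]$ uniformly in $\theta$.
\end{asm}

Equation \eqref{sde} then has a unique strong solution. As the regressor we use the solution $f_t(\theta;x)$ of $\dot f=a(\theta;f)$, $f_0=x$.

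\begin{asm}[Noise]\label{A2}
The function $\bar\mu$ is regularly varying at $0$ with index $-\al$, where $\al\in(0,2)$, and $q_+=\lim_{r\to0}\mu((r,\infty))/\bar\mu(r)$ exists. If $\al\le1/4$, then in addition, for all small $|z|$,
\begin{equation}\label{anti}
\mu\big([z-\eps|z|,z+\eps|z|]\big)\le C\eps^{3/4}\bar\mu(|z|),\qquad 0<\eps\le1/2 .
\end{equation}
\end{asm}

The first part describes the small-time domain of attraction of a stable law. It involves no speed of convergence. The noises of \cite{KM} satisfy Assumption \ref{A2}; in particular, \eqref{anti} follows from their Assumption 2.2. Define
\[
s_n=\inf\{r>0:h\bar\mu(r)\le1\},\qquad b_n=b-\int_{s_n<|z|\le1}z\,\mu(dz),\qquad \rho_n=\frac{\sqrt n}{ns_n+|b_n|}.
\]
Regular variation gives
\begin{equation}\label{orders}
s_n=h^{1/\al+o(1)},\qquad \lambda_n:=h(1+|b_n|)\le h^{\min(1,1/\al)+o(1)}.
\end{equation}
Since $\min(1,1/\al)>1/2$, we have $\rho_n\to\infty$.

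\begin{exmpl}[The three rates]
Let $\bar\mu(r)\sim cr^{-\al}$. For $\al<1$ let $b_*=b-\int_{|z|\le1}z\,\mu(dz)$ be the drift of $Z$. Then
\[
\rho_n\asymp\begin{cases}
n^{1/\al-1/2}&\text{if $\al>1$, or if $\al<1$ and $b_*=0$},\\
\sqrt n&\text{if $\al<1$ and $b_*\ne0$, or if $\al=1$ and $(b_n)$ is bounded},\\
\sqrt n/\log n&\text{if $\al=1$ and $q_+\ne1/2$}.
\end{cases}
\]
\end{exmpl}

The two cases are defined as follows.

\begin{asm}[Transversal case]\label{AT}
Almost surely, the following hold in $L^2([0,1],dt)$.
\begin{itemize}
\item (Global) $a(\theta;X_t)-a(\theta_0;X_t)+c\,\sigma(X_t)\ne0$ for all $(\theta,c)\in\overline\Theta\times\R$ other than $(\theta_0,0)$.
\item (Local) $\sigma(X_t)$ and the $m$ components of $\nabla_\theta a(\theta_0;X_t)$ are linearly independent.
\end{itemize}
\end{asm}

\begin{asm}[Tangential case]\label{AN}
There is $v\in\R^m$ such that $a(\theta+tv;x)=a(\theta;x)+t\sigma(x)$ whenever $\theta,\theta+tv\in\Theta$. Moreover, under each law considered,
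\[
\chi(X):=\inf_{\theta\ne\theta'}\frac1{|\theta-\theta'|}\int_0^1|a(\theta;X_t)-a(\theta';X_t)|\,dt>0\quad\text{a.s.}
\]
\end{asm}

\begin{exmpl}[Linear parametrization]\label{ex:dich}
Let $a(\theta;x)=a_0(x)+\sum_l\theta_la_l(x)$, where $a_1,\dots,a_m,\sigma$ are real-analytic and $a_1,\dots,a_m$ are linearly independent. The path of $X$ is right-continuous and takes infinitely many values in a bounded set, so no nonzero analytic function vanishes along it. Hence Assumption \ref{AN} holds if $\sigma$ is in the span of $a_1,\dots,a_m$, and Assumption \ref{AT} holds otherwise. For $a(\theta;x)=\theta_1+\theta_2x$, a constant $\sigma$ is tangential and every other bounded analytic $\sigma$ is transversal.
\end{exmpl}

\section{Main results}\label{s3}

\subsection{Transversal case}

Fix an integer $p$ and an odd integer $k$ with
\begin{equation}\label{pk}
p>1/\al+1/2,\qquad k>3+4/\al .
\end{equation}
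Only a lower bound on $\al$ is needed to choose them. For $\al>2/3$ one may take $p=2$ and $k=9$, and Lipschitz coefficients suffice.

Put $\delta=ph$. For the $i$th \emph{cell} $((i-1)\delta,i\delta]$ define
\[
R_i(\theta)=X_{i\delta}-f_\delta(\theta;X_{(i-1)\delta}),\qquad
D_i=\Big|\sum_{l=0}^p(-1)^l\binom pl X_{(i-1)\delta+lh}\Big| .
\]
Group the cells into $N=\lfloor n/(kp)\rfloor$ \emph{blocks} of $k$ consecutive cells. Block $j$ starts at $t_j=(j-1)k\delta$. Let $M_j(\theta)$ and $S_j$ be the medians of the $R_i(\theta)$ and of the $D_i$ over block $j$. The estimator $(\hat\theta_n,\hat\kappa_n)$ minimizes
\[
\sum_{l=1}^N\Big(\sum_{j\le l}\{M_j(\theta)-\kappa S_j\}\Big)^2,\qquad(\theta,\kappa)\in\overline\Theta\times\R .
\]
The term $\kappa S_j$ absorbs the unknown centre of the noise. Put
\[
H_t=\int_0^t\binom{\nabla_\theta a(\theta_0;X_u)}{\sigma(X_u)}du,\qquad
\Sigma_0=\int_0^1H_t^{\otimes2}dt,\qquad
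\Gamma_0=\int_0^1\sigma(X_t)^2\Big(\int_t^1H_u\,du\Big)^{\otimes2}dt.
\]
With $\hat e_j=M_j(\hat\theta_n)-\hat\kappa_nS_j$, the empirical counterparts are
\[
\hat H_l=\sum_{j\le l}\binom{\delta\nabla_\theta a(\hat\theta_n;X_{t_j})}{S_j},\qquad
\hat\Sigma=\sum_l\hat H_l^{\otimes2},\qquad
\hat\Gamma=\sum_j\hat e_j^2\Big(\sum_{l\ge j}\hat H_l\Big)^{\otimes2}.
\]
Let $V_0$ and $\hat V_n$ be the upper left $m\times m$ blocks of $\Sigma_0^{-1}\Gamma_0\Sigma_0^{-1}$ and $\hat\Sigma^{-1}\hat\Gamma\hat\Sigma^{-1}$. We write $MN(0,V_0)$ for the centred mixed normal law with conditional covariance $V_0$.

\begin{thm}\label{t1}
Under Assumptions \ref{A1}, \ref{A2}, \ref{AT} and \eqref{pk}, there is a non-random sequence $\bar\rho_n\asymp\rho_n$ such that
\[
\bar\rho_n(\hat\theta_n-\theta_0)\Rightarrow MN(0,V_0)\ \text{ stably},\qquad
\hat V_n^{-1/2}(\hat\theta_n-\theta_0)\Rightarrow N(0,I_m).
\]
\end{thm}

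The second statement gives confidence sets without estimating $\al$, $\sigma$, the skewness or the rate. The next theorem shows that $\rho_n$ cannot be improved when $\sigma$ is unknown. It concerns the stable L\'evy measures
\begin{equation}\label{stable}
\mu(dz)=(c_+1_{z>0}+c_-1_{z<0})|z|^{-1-\al}dz,\qquad c_\pm\ge0,\quad c_++c_->0 .
\end{equation}

\begin{thm}\label{t2}
Let Assumption \ref{A1} and \eqref{stable} hold, with any $\al\in(0,2)$ and $b\in\R$. For every $\eps>0$ there are $c>0$, points $\theta_n$ and functions $\sigma_n$ with
\[
|\theta_n-\theta_0|=c/\rho_n,\qquad \|\sigma_n-\sigma\|_{C^{p-2,1}(\R)}=O(n^{-1/2}),
\]
such that, for large $n$, the laws of the sample under $(\theta_0,\sigma)$ and $(\theta_n,\sigma_n)$ are within total variation distance $\eps$. Hence, under one of these two laws, any estimator errs by at least $c/(2\rho_n)$ with probability at least $(1-\eps)/2$.
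\end{thm}

\subsection{Tangential case}

Let $\mu_\al$ be the L\'evy measure with exponent $|u|^\al$. For $0<\beta<\al$ and $L>0$, let $\mathcal N$ be the set of signed measures $\nu$ on $\R\setminus\{0\}$ such that
\[
\mu_\al+\nu\ge0,\qquad |\nu|(|z|>r)\le Lr^{-\beta}\quad(r>0),\qquad\int_{|z|\le1}|z|\,|\nu|(dz)<\infty.
\]
The last condition is automatic for $\beta<1$. Let $\P_{\theta,\nu}$ be the law of $X$ for the driftless noise with exponent
\[
\psi(u)=|u|^\al+\int(1-e^{\ii uz})\,\nu(dz).
\]

We now construct an estimator that uses none of $\al,\beta,L,\sigma,v$. Split the sample into $J=\lfloor\log n\rfloor$ \emph{windows} of $n_1=\lfloor n/J\rfloor$ consecutive steps. Let $\mathfrak m_j(\theta)$ and $\hat\phi_j(u;\theta)$ be the median and the empirical characteristic function, over window $j$, of the residuals
\[
e_i(\theta)=X_{ih}-f_h(\theta;X_{(i-1)h}).
\]
Put $w_n=\exp\sqrt{\log n}$, and let $y$ range over the integers from $1$ to $y_{\max}=\lfloor\log(\sqrt n/w_n)\rfloor$.
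\begin{enumerate}
\item Let $\tilde\theta$ minimize $\sum_j|\mathfrak m_j(\theta)|$ over $\overline\Theta$.
\item Put $u_j(y)=\inf\{u>0:|\hat\phi_j(u;\tilde\theta)|\le e^{-y}\}$ and $\hat g=n/u_1(1)$.
\item Let $\check\theta(y)$ minimize $\sum_j|\arg\hat\phi_j(u_j(y);\theta)|/u_j(y)$ over $\{\theta\in\overline\Theta:|\theta-\tilde\theta|\le\hat g/w_n\}$.
\item Put $\tau(y)=w_nn^{-1/2}e^y\hat g$. Let $\hat y$ be the least $y$ such that $|\check\theta(y)-\check\theta(y')|\le\tau(y')$ for all $y'\ge y$. Set $\check\theta_n=\check\theta(\hat y)$.
\end{enumerate}
If some step is undefined, set $\check\theta_n=\tilde\theta$. Finally, for $\al/2<\beta<\min(\al,1)$, put
\[
K_\beta=\int_0^{\pi/2}r^{-\beta}\cos r\,dr,\qquad\gamma=\frac\beta\al-\frac12,\qquad d_n=|v|\,LK_\beta\,(\gamma\,n\log n)^{-(1-\beta)/\al}.
\]

\begin{thm}\label{t3}
Let Assumption \ref{A1} hold with $p=3$, and let $\mathcal K\subset\Theta$ be a closed ball of positive radius. Let Assumption \ref{AN} hold under every $\P_{\theta,\nu}$ with $(\theta,\nu)\in\mathcal K\times\mathcal N$. Below, suprema are over $\mathcal K\times\mathcal N$, and infima are over all estimators $T_n$, which may depend on $\al,\beta,L,\sigma$.
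\begin{enumerate}
\item[(i)] If $\al/2<\beta<\min(\al,1)$ and $c>1$, then $\sup\P_{\theta,\nu}(|\check\theta_n-\theta|>c\,d_n)\to0$.
\item[(ii)] If $\al/2<\beta<\min(\al,1)$ and $c<1$, then $\liminf_n\inf\sup\P_{\theta,\nu}(|T_n-\theta|>c\,d_n)\ge1/2$.
\item[(iii)] If $1\le\beta<\al$ and $c$ is less than the radius of $\mathcal K$, then $\liminf_n\inf\sup\P_{\theta,\nu}(|T_n-\theta|>c)\ge1/2$.
\end{enumerate}
\end{thm}

\begin{rem}
For $\beta>\al/2$ we have $n^{1/\al-1/2}d_n\to\infty$. So in the tangential case no estimator keeps the LAD rate uniformly beyond the range of \cite{KM}. In the transversal case, by Theorem \ref{t1}, the index $\beta$ plays no role. We do not treat the tangential case at the boundary $\beta=\al/2$, and we do not claim that the variance in Theorem \ref{t1} is minimal.
\end{rem}

\section{Proofs, I: mixed normality in the transversal case}\label{s4}

For large $R$, with probability close to one, $X$ stays in $[-R,R]$ and $Z$ has no jump larger than $R$. We may therefore assume that the jumps are bounded and that the coefficients in Assumption \ref{A1} are bounded in $C^{p-2,1}(\R)$. We keep the original $s=s_n$, $b_n$ and $\lambda=\lambda_n$. Gronwall's inequality gives
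\begin{equation}\label{flow}
f_t(\theta;x)-f_t(\theta';x)=t\{a(\theta;x')-a(\theta';x')\}+O\big(t|\theta-\theta'|(t+|x-x'|\wedge1)\big).
\end{equation}

Put $Z^n_t=Z_t-b_nt$. In this process exactly the jumps of size at most $s$ are compensated. By Assumption \ref{A2}, $Z^n_h/s$ converges in law to a non-degenerate $\al$-stable variable. Fix $\al'<\al$ close to $\al$. Potter's bounds and Karamata's theorem \cite{BGT} give, for $y\ge1$ and large $n$,
\begin{equation}\label{potter}
h\bar\mu(sy)\le Cy^{-\al'},\qquad h\int_{|z|\le sy}z^2\mu(dz)\le Cs^2y^{2-\al'},\qquad h\int_{s<|z|\le sy}|z|\,\mu(dz)\le Csy^{1-\al'/2}.
\end{equation}
The third bound follows from the first two by the Cauchy--Schwarz inequality.

\subsection{Approximation on a cell}

Let $sY_i$ be the increment of $Z^n$ over cell $i$. Let $sY_i'$ be defined as $D_i$, with $Z^n$ in place of $X$. Let $s\xi_i$ be the maximum of $s$ and the largest absolute jump of $Z$ in the cell. For block $j$ put $\sigma_j=\sigma(X_{t_j})$ and $\eta_j=\lambda+s\max_i\xi_i$, where the maximum is over the cells of the block. Note that $\eta_j\le C$.

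\begin{lem}\label{l41}
Let $\eps>0$. With high probability, for every block $j$ and every cell $i$ in it, $|Y_i|+Y_i'\le n^\eps\xi_i$ and
\[
|R_i(\theta_0)-\sigma_j(\delta b_n+sY_i)|\le n^\eps\eta_j(s\xi_i+h|b_n|),\qquad
|D_i-\sigma_jsY_i'|\le n^\eps(\eta_js\xi_i+\lambda^p).
\]
\end{lem}

\begin{proof}
Shift the cell to $(0,\delta]$ and condition on its initial value $x$. Put $A=a(\theta_0;\cdot)+b_n\sigma$, so that $dX=A(X)dt+\sigma(X_-)dZ^n$. Let $g$ solve $\dot g=A(g)$, $g_0=x$. For $\ell\in\{s,2s,4s,\dots\}$ with $\ell\le2R$, let $Z^{n,\ell}$ be $Z^n$ without its jumps larger than $\ell$, and let $X^\ell$ be the corresponding solution.

For $q\ge2$ and predictable $F$, the moment inequality for compensated Poisson integrals \cite[Lemma 2.1.5]{JP} bounds $\|\sup_{t\le\delta}|\int_0^tF\,dZ^{n,\ell}|\|_q$ by
\[
C_q\sup_t\|F_t\|_q\Big\{\Big(h\int_{|z|\le\ell}z^2d\mu\Big)^{1/2}+\Big(h\int_{|z|\le\ell}|z|^qd\mu\Big)^{1/q}+h\int_{s<|z|\le\ell}|z|\,d\mu\Big\}.
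\]
By \eqref{potter} this is at most $C_q\ell\sup_t\|F_t\|_q$. Hence $\sup|Z^{n,\ell}|$ and, by Gronwall's inequality, $\sup|X^\ell-g|$ have $L^q$-norms at most $C_q\ell$. Also $|g_t-x|\le C\lambda$. Therefore the supremum of the absolute value of
\[
X^\ell_t-g_t-\sigma(x)Z^{n,\ell}_t=\int_0^t\{A(X^\ell_u)-A(g_u)\}du+\int_0^t\{\sigma(X^\ell_{u-})-\sigma(x)\}dZ^{n,\ell}_u
\]
has $L^q$-norm at most $C_q\ell(\ell+\lambda)$.

There are $O(n\log n)$ pairs $(i,\ell)$. By Markov's inequality with large $q$, with high probability these three bounds hold pathwise for all pairs, with $n^{\eps/3}$ in place of $C_q$. In each cell choose $\ell\in[s\xi_i,2s\xi_i)$. Then $X^\ell=X$ and $Z^{n,\ell}=Z^n$ on that cell. It follows that $|\sigma(x)-\sigma_j|\le Cn^{\eps/3}\eta_j$. To finish, note that
\[
|g_\delta-f_\delta(\theta_0;x)-\delta b_n\sigma(x)|\le C\lambda h|b_n|,
\]
and that the $p$th difference of $g$ is $O(\lambda^p)$, because $g^{(p-1)}$ is Lipschitz with constant $C(1+|b_n|)^p$.
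\end{proof}

\subsection{Approximation of the medians}

The errors in Lemma \ref{l41} are large in a cell with a large jump. They do little harm to a median unless that jump is cancelled within the cell. We measure cancellation by
\[
Q_i=\frac{\xi_i}{1\vee\min(|Y_i|,Y_i')}.
\]
For block $j$ put $Q_j^*=1+\max_iQ_i$, and let $\bar Y_j,\bar Y_j',\bar\xi_j$ be the medians of $Y_i,Y_i',\xi_i$.

\begin{lem}\label{l42}
For some $c>0$, the variables $\bar Y_j$ and $\bar Y_j'$ are bounded in $L^{2+c}$, and
\[
\E\big[\bar\xi_j^{\,2}\min(1,\eta_jQ_j^*)\big]\le Cn^{-1/2-c}.
\]
\end{lem}

\begin{proof}
Each of $|Y_i|$ and $Y_i'$ has the form $|Y|$ with $Y=s^{-1}\int_0^\delta c_t\,dZ^n_t$, where $c_t$ is non-random and $1\le|c_t|\le2^p$. Truncation at $sy$, Chebyshev's inequality and \eqref{potter} give
\[
\P(\xi_i>y)+\P(|Y|>y)\le Cy^{-\al'}.
\]
The $r$th largest of at most $k$ independent variables with this tail has tail at most $Cy^{-r\al'}$. By \eqref{pk}, it is bounded in $L^{2+c}$ when $r\ge(k-3)/2$. This proves the first claim.

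For any cells $i,l$ of the block, $\bar\xi_j$ is at most the $(k-3)/2$-th largest $\xi$ among the other cells, and this variable is independent of $(\xi_l,Q_i)$. So it suffices to prove
\begin{equation}\label{two}
\E\min\{1,s\xi_l(1+Q_i)\}+\E\min\{1,\lambda(1+Q_i)\}\le Cn^{-1/2-c}.
\end{equation}
Let $x\ge2$. If $Q_i>x$, then $\xi_i>1$ and $|Y|\le\xi_i/x$ for one of the two choices of $Y$. For $y\ge1$ and $z_0\le\infty$, the Mecke formula for Poisson measures gives
\begin{equation}\label{mecke}
\P\big(sy<s\xi_i\le z_0,\ |Y|\le\xi_i/x\big)\le\int_0^\delta\!\!\int_{sy<|z|\le z_0}\P\big(|c_tz+sY|\le|z|/x\big)\,\mu(dz)\,dt.
\end{equation}
For $x=2$ the event on the right forces $|Y|\ge y/2$. Hence $\xi_i'=\xi_i1_{Q_i>2}$ satisfies $\P(\xi_i'>y)\le Cy^{-2\al'}$. Moreover, $Q_i\le2+\xi_i'$.

The product $\xi_l\xi_i'$ has bounded moments of each order $r<\al'$: its factors are independent if $l\ne i$, and it equals $(\xi_i')^2$ if $l=i$. So the first term in \eqref{two} is at most $Cs^r$ for each $r<\min(1,\al')$, which suffices by \eqref{orders}. The second term is at most $C\lambda^r$ for each $r<\min(1,2\al')$, which suffices when $\al>1/4$.

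Let $\al\le1/4$. Then $\lambda\asymp h$ and $\P(s\xi_i>h)\le Ch^{2/3}$. Apply \eqref{mecke} with $y=1$, $z_0=h$ and $x\ge4$, and integrate first in $z$. Put $w=-sY/c_t$. The admissible $z$ satisfy $|z-w|\le2|w|/x$, and they exist only if $s/2\le|w|\le2h$. By \eqref{anti},
\[
\P(Q_i>x,\ s\xi_i\le h)\le Cx^{-3/4}h\bar\mu(s/2)\le Cx^{-3/4}.
\]
Thus the second term in \eqref{two} is $O(h^{2/3})$.
\end{proof}

\begin{lem}\label{l43}
The errors
\[
r_j=\frac{|M_j(\theta_0)-\sigma_j(\delta b_n+s\bar Y_j)|}{s+h|b_n|}+\frac{|S_j-\sigma_js\bar Y_j'|}{s}
\]
satisfy $N^{-1}\sum_jr_j=o_\P(n^{-1/2})$ and $N^{-1}\sum_jr_j^2=o_\P(1)$.
\end{lem}

\begin{proof}
Work on the event of Lemma \ref{l41}. There $|\bar Y_j|\le n^\eps\bar\xi_j$. The numbers $x_i=(R_i(\theta_0)-\sigma_j\delta b_n)/(s\sigma_j)$ satisfy
\[
|x_i-Y_i|\le Cn^\eps\eta_j\xi_i+e\le\omega(1+|Y_i|)+e,\qquad \omega=Cn^\eps\eta_jQ_j^*,\quad e=Cn^\eps\eta_jh|b_n|/s.
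\]
Let $\bar x$ be their median. If $\omega\le1$, the maps $y\mapsto y\pm\omega(1+|y|)$ are non-decreasing, so $|\bar x-\bar Y_j|\le\omega(1+|\bar Y_j|)+e$. In every case $|x_i|\le Cn^\eps\xi_i+e$, so $|\bar x-\bar Y_j|\le Cn^\eps\bar\xi_j+e$.

The same argument applies to $D_i/(s\sigma_j)$ and $Y_i'$, with $e=Cn^\eps\lambda^p/s$. By \eqref{orders} and \eqref{pk}, $\lambda^p/s\le n^{-1/2-c}$. Altogether
\[
r_j\le Cn^{2\eps}\big\{\bar\xi_j\min(1,\eta_jQ_j^*)+n^{-1/2-c}\big\}.
\]
Take $\eps$ small and apply Lemma \ref{l42}.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The pairs $(\bar Y_j,\bar Y_j')$ are i.i.d.\ in $j$. Each is a fixed continuous function of $kp$ independent copies of $Z_h^n/s$. By Lemma \ref{l42}, their mean $(y_n,y_n')$ and their covariance matrix converge to those for stable increments, and $\lim y_n'>0$.

The limiting covariance is non-singular. Indeed, an affine relation between the two medians would hold on the whole support of the stable increments, which is a product of lines or half-lines. Adding one number to all increments moves the first median and fixes the second, and the second is not constant.

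Define
\[
\kappa_n=\frac{\delta b_n+sy_n}{sy_n'},\qquad\varsigma_n^2=\mathrm{Var}(\bar Y_1-\kappa_n\bar Y_1'),\qquad\bar\rho_n=\frac{\delta\sqrt N}{s\varsigma_n}.
\]
Then $\varsigma_n\asymp1+|\kappa_n|\asymp1+h|b_n|/s$, so $\bar\rho_n\asymp\rho_n$. Up to a factor $1+o(1)$, $\bar\rho_n$ does not depend on the truncation level $R$. We have
\begin{equation}\label{regr}
M_j(\theta_0)-\kappa_nS_j=s\varsigma_n\{\sigma_j\eps_j+O(r_j)\},\qquad \eps_j=\frac{\bar Y_j-y_n-\kappa_n(\bar Y_j'-y_n')}{\varsigma_n}.
\end{equation}
The $\eps_j$ are i.i.d., have mean exactly zero and variance one, and are bounded in $L^{2+c}$. Each $\eps_j$ is independent of the past at time $t_j$. This exact centring is the reason why no speed of convergence to the stable law is needed.

The normalized partial sums of the $\eps_j$ converge to a Brownian motion. Together with $Z$ sampled at the times $t_j$, they form a tight sequence of planar random walks. Every limit is a L\'evy process with one Brownian component and one component without a Gaussian part, so the two are independent. Thus the partial sums converge stably to a Brownian motion $B$ independent of $Z$. Approximating $\sigma(X)$ in $L^2(dt\,d\P)$ by adapted step processes, we obtain
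\begin{equation}\label{Wn}
W_n(t):=N^{-1/2}\sum_{j\le\lceil Nt\rceil}\sigma_j\eps_j\ \Rightarrow\ \int_0^t\sigma(X_u)\,dB_u\quad\text{stably in }L^2[0,1].
\end{equation}

Use the coordinates $\vartheta=(\theta-\theta_0,c)$, where $c=(\kappa-\kappa_n)sy_n'/\delta$. The estimator $\hat\vartheta$ minimizes the $L^2[0,1]$-norm of
\[
G_n(t;\vartheta)=\frac1{N\delta}\sum_{j\le\lceil Nt\rceil}\{M_j(\theta)-\kappa S_j\}.
\]
By \eqref{regr} and Lemma \ref{l43}, $\bar\rho_nG_n(\cdot\,;0)=W_n+o_\P(1)$. Lemma \ref{l43} and Doob's inequality give
\[
\frac1N\sum_{j\le\lceil Nt\rceil}\frac{S_j}{sy_n'}\to\int_0^t\sigma(X_u)\,du\quad\text{in probability, uniformly in }t.
\]
The average oscillation of the c\`adl\`ag path $X$ over the blocks tends to zero. So \eqref{flow} and the Lipschitz property of the median give, uniformly in $t$ and $\vartheta$,
\[
G_n(t;\vartheta)=G_n(t;0)-K(t;\vartheta)+|\vartheta|\,o_\P(1),\qquad
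K(t;\vartheta)=\int_0^t\{a(\theta;X_u)-a(\theta_0;X_u)+c\,\sigma(X_u)\}du.
\]

Almost surely $\inf_{\vartheta\ne0}\|K(\cdot\,;\vartheta)\|/|\vartheta|>0$. Near zero this follows from the local part of Assumption \ref{AT}, for large $|c|$ from $\inf\sigma>0$, and in between from the global part and compactness. Since $\|G_n(\cdot\,;\hat\vartheta)\|\le\|G_n(\cdot\,;0)\|$, the variable $\hat u=\bar\rho_n\hat\vartheta$ is $O_\P(1)$.

Uniformly for bounded $u$, we have $\bar\rho_nG_n(\cdot\,;u/\bar\rho_n)=W_n-H^\top u+o_\P(1)$. The matrices $\Sigma_0$ and $\Gamma_0$ are positive definite by Assumption \ref{AT}. Comparing $\hat u$ with the minimizer of $\|W_n-H^\top u\|$ gives
\[
\hat u=\Sigma_0^{-1}\int_0^1H_tW_n(t)\,dt+o_\P(1).
\]
With \eqref{Wn}, this proves the first assertion.

For the second, \eqref{regr} and $\hat u=O_\P(1)$ give
\[
\hat e_j/(s\varsigma_n)=\sigma_j\eps_j+O(r_j)+O_\P(N^{-1/2})(1+S_j/s).
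\]
By Lemma \ref{l43} and the uniform integrability of $\eps_j^2$, we get $N^{-1}\sum_{j\le Nt}\hat e_j^2/(s\varsigma_n)^2\to\int_0^t\sigma(X_u)^2du$ in probability. Multiplying the last coordinate of every $\hat H_l$ by $\delta/(sy_n')$ does not change $\hat V_n$. After this rescaling, $\hat H_{\lceil Nt\rceil}/(N\delta)\to H_t$ in probability, uniformly in $t$. Hence
\[
\frac{\hat\Sigma}{N^3\delta^2}\to\Sigma_0,\qquad\frac{\hat\Gamma}{N^5\delta^2s^2\varsigma_n^2}\to\Gamma_0,\qquad\bar\rho_n^{\,2}\hat V_n\to V_0
\]
in probability. Stable convergence completes the proof.\qed

\section{Proofs, II: the sharp upper bound in the tangential case}\label{s5}

In this section $s=h^{1/\al}$. To prove Theorem \ref{t3}(i), we work along an arbitrary sequence of pairs $(\theta_0,\nu)\in\mathcal K\times\mathcal N$ and omit their index $n$.

Every subsequence has a further subsequence along which $\theta_0$ converges and $\nu$ converges vaguely to an element of $\mathcal N$. Since $0<\beta<1$, the exponents $\psi$ converge as well. Solutions of SDEs with convergent, uniformly Lipschitz coefficients converge in law when the driving L\'evy processes do \cite[Theorem 5.4]{KP}. Hence the laws of $X$ are tight in the Skorokhod space, and all their limits satisfy Assumption \ref{AN}. The functional $\chi$ is continuous, so $1/\chi(X)=O_\P(1)$. By tightness we may cut off the coefficients as in Section \ref{s4}. We do not truncate the jumps.

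Let $x_j$ be the value of $X$ at the start of window $j$. Let $\omega_j$ be the minimum of $1$ and the oscillation of $X$ on that window. Tightness gives $J^{-1}\sum_j\omega_j^\beta=o_\P(1)$. Therefore, uniformly in $\theta$ and $\theta'$,
\begin{equation}\label{ident}
J^{-1}\sum_j|a(\theta;x_j)-a(\theta';x_j)|\ge\{\chi(X)-o_\P(1)\}\,|\theta-\theta'|.
\end{equation}

Put $I(u)=\int\sin(uz)\,\nu(dz)$. We have $|\sin z|\le\int_0^{\pi/2}1_{r<|z|}\cos r\,dr$ and $|\sin z-\sin z'|\le2\wedge|z-z'|$. Hence
\begin{equation}\label{I}
|I(u)|\le LK_\beta|u|^\beta,\qquad|I(u)-I(u')|\le C|u-u'|^\beta.
\end{equation}

\subsection{Linearization and preliminary estimates}

\begin{lem}\label{l51}
Let $X_0=x$ and $f_t=f_t(\theta_0;x)$, and put $c_t(x)=\sigma(f_t)\exp\int_t^h\partial_xa(\theta_0;f_u)du$. Then $c_t(x)=\sigma(x)(1+O(h))$ and, uniformly in $x$,
\[
\E\min\Big\{1,\ s^{-1}\Big|X_h-f_h-\int_0^hc_t(x)\,dZ_t\Big|\Big\}\le Ch^{1/2}.
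\]
\end{lem}

\begin{proof}
The first claim is clear. A jump larger than $\sqrt s$ occurs in $[0,h]$ with probability at most $Ch^{1/2}$. Remove these jumps. Then $\|\int_0^tF\,dZ\|_2\le\omega\sup_u\|F_u\|_2$ for $t\le h$, where
\[
\omega^2=C(hs^{1-\al/2}+h^2s^{1-\beta})\le Csh^{1/2}.
\]
So $E=X-f$ satisfies $\|E_t\|_2\le C\omega$ and
\[
dE_t=\partial_xa(\theta_0;f_t)E_t\,dt+\sigma(f_t)\,dZ_t+O(E_t^2)\,dt+\{\sigma(X_{t-})-\sigma(f_t)\}\,dZ_t.
\]
Variation of constants gives $\|E_h-\int_0^hc_t\,dZ_t\|_1\le C\omega^2$.
\end{proof}

Write $c_{i,t}=c_t(X_{(i-1)h})$ and $F_i(\theta)=f_h(\theta;X_{(i-1)h})-f_h(\theta_0;X_{(i-1)h})$. With the sum taken over window $j$, put
\[
\phi_j(u;\theta)=\frac1{n_1}\sum_i\exp\Big\{-\int_0^h\psi(uc_{i,t})\,dt-\ii uF_i(\theta)\Big\},\qquad u_{\max}=\frac{(\log n)^{1+1/\al}}s.
\]

\begin{lem}\label{l52}
For some $c>0$, $|\tilde\theta-\theta_0|=O_\P(n^{1-c}s)$. Moreover, $|\hat\phi_j-\phi_j|=O_\P(n^{-1/2}\log^Cn)$ uniformly in $j$, $\theta\in\overline\Theta$ and $u\in[0,u_{\max}]$.
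\end{lem}

\begin{proof}
As in \cite[Appendix C]{KM}, realize $Z$ as the sum of a standard symmetric stable process and a process $Z^\triangle$, by letting the two share the jumps with intensity $\mu_\al-\nu^-$. Then $Z^\triangle$ is the sum of its jumps, whose absolute values have the same intensity as under $|\nu|$. Consequently,
\[
\E\min\Big\{1,s^{-1}\Big|\int_0^hc_t\,dZ^\triangle_t\Big|\Big\}\le Ch\int\min(1,|z|/s)\,|\nu|(dz)\le Ch^{1-\beta/\al}.
\]
Take $c=(1-\beta/\al)/3<1/6$. Lemma \ref{l51}, Markov's inequality and the positivity of the stable density at zero give, for some $c'>0$ and large $n$,
\[
\P\big(\pm e_i(\theta_0)>sn^{-c}\,\big|\,X_0,\dots,X_{(i-1)h}\big)\le\tfrac12-c'n^{-c}.
\]
By the Azuma--Hoeffding inequality, $\max_j|\mathfrak m_j(\theta_0)|\le sn^{-c}$ with high probability. By \eqref{flow} and \eqref{ident},
\[
J^{-1}\sum_j|\mathfrak m_j(\theta)-\mathfrak m_j(\theta_0)|\ge h\{\chi(X)-o_\P(1)\}|\theta-\theta_0|.
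\]
The first claim follows.

By Lemma \ref{l51}, the conditional expectation of $e^{\ii ue_i(\theta)}$ is within $C(1+us)h^{1/2}$ of the $i$th term of $\phi_j$. The Azuma--Hoeffding inequality then gives the second claim on any grid in $(u,\theta)$ of polynomial size. With high probability both $\hat\phi_j$ and $\phi_j$ are H\"older continuous in $(u,\theta)$ with constants polynomial in $n$. So the bound extends from a fine grid to all $(u,\theta)$.
\end{proof}

\subsection{Expansion at a given frequency}

Put $U_y=(ny)^{1/\al}$ and $\theta_y^*=\theta_0+v\,I(U_y)/U_y$.

\begin{prp}\label{p51}
Uniformly in $1\le y\le y_{\max}$,
\[
|\check\theta(y)-\theta_y^*|=o_\P(U_y^{\beta-1})+o_\P(\tau(y)/\sqrt{w_n}).
\]
Moreover, $\hat g\asymp ns$ with high probability.
\end{prp}

\begin{proof}
All statements below hold with high probability, uniformly in $j$ and $y$. Let
\[
\Theta_n=\{\theta\in\overline\Theta:|\theta-\theta_0|\le ns/\sqrt{w_n}\}.
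\]
This set contains $\tilde\theta$ by Lemma \ref{l52}. Write $\sigma_{(i)}=\sigma(X_{(i-1)h})$. For $\theta\in\Theta_n$ and $u\le u_{\max}$, the $i$th term of $\phi_j$ has modulus $(1+o(1))\exp\{-h(u\sigma_{(i)})^\al\}$ and argument
\begin{equation}\label{phase}
\int_0^hI(uc_{i,t})\,dt-uF_i(\theta)=o(1).
\end{equation}
Hence $\arg\phi_j$ lies between the smallest and the largest of the numbers \eqref{phase}, and
\[
|\phi_j(u;\theta)|=\frac{1+o(1)}{n_1}\sum_i\exp\{-h(u\sigma_{(i)})^\al\}.
\]

Both $|\phi_j(u_{\max};\theta)|$ and the error in Lemma \ref{l52} are $o(e^{-y_{\max}})$. So $u=u_j(y)$ is at most $u_{\max}$, and at this point $|\phi_j(u;\theta)|=(1+o(1))e^{-y}$ for all $\theta\in\Theta_n$. Thus, up to $o(1)$, $y$ lies between the smallest and the largest of the numbers $h(u\sigma_{(i)})^\al$. Since $\sigma$ is Lipschitz and bounded above and below, throughout the window
\begin{equation}\label{freq}
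u\asymp U_y,\qquad|uc_{i,t}/U_y-1|\le C\omega_j+o(1).
\end{equation}
In particular $\hat g\asymp ns$. So the search set in step 3 of the construction lies in $\Theta_n$. It contains $\theta_y^*$, because $|\theta_y^*-\theta_0|\le Cs^{1-\beta}=Cns\,h^{1-\beta/\al}$, and because $s^{1-\beta}\to0$ while $\theta_0\in\mathcal K$.

By Lemma \ref{l52},
\[
\frac{|\arg\hat\phi_j-\arg\phi_j|}{hu}=O_\P(n^{-1/2}\log^Cn)\,e^yns=o_\P(\tau(y)/\sqrt{w_n}).
\]
Assumption \ref{AN} gives $\sigma(x)I(U_y)/U_y=a(\theta_y^*;x)-a(\theta_0;x)$. Inserting \eqref{flow}, \eqref{I} and \eqref{freq} in \eqref{phase}, we obtain for $\theta\in\Theta_n$
\[
\Big|\frac{\arg\hat\phi_j(u;\theta)}{hu}-\{a(\theta_y^*;x_j)-a(\theta;x_j)\}\Big|
\le(C\omega_j^\beta+o(1))\big(U_y^{\beta-1}+|\theta-\theta_y^*|\big)+o_\P\Big(\frac{\tau(y)}{\sqrt{w_n}}\Big).
\]
Average over $j$, compare the criterion at $\check\theta(y)$ and at $\theta_y^*$, and use \eqref{ident}.
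\end{proof}

\subsection{Proof of Theorem \ref{t3}(i)}

Put $d(y)=|v|LK_\beta U_y^{\beta-1}$, which decreases in $y$. By \eqref{I} and Proposition \ref{p51}, with high probability
\begin{equation}\label{oracle}
|\check\theta(y)-\theta_0|\le(1+o(1))\,d(y)+\tau(y)/\sqrt{w_n}\qquad\text{for all }y.
\end{equation}
Let $y_+$ be the least $y$ with $\tau(y)\ge3d(y)$, and put $y_-=y_+-\lceil\log\log n\rceil$. We have $\tau(y)/d(y)=e^yn^{-\gamma+o(1)}$ and $0<\gamma<1/2$. Hence $y_\pm\sim\gamma\log n$, and both lie in $[1,y_{\max}]$. It follows that
\[
d(y_\pm)\sim d_n,\qquad\tau(y_+)=O(d_n),\qquad\tau(y_-)=o(d_n).
\]
For $y'\ge y_+$, \eqref{oracle} gives
\[
|\check\theta(y_+)-\check\theta(y')|\le(2+o(1))d(y_+)+2\tau(y')/\sqrt{w_n}\le\tau(y').
\]
Thus $\hat y\le y_+$. If $\hat y\ge y_-$, then \eqref{oracle} gives $|\check\theta_n-\theta_0|\le(1+o(1))d_n$. If $\hat y<y_-$, then by the definition of $\hat y$,
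\[
|\check\theta_n-\theta_0|\le\tau(y_-)+|\check\theta(y_-)-\theta_0|\le(1+o(1))d_n.
\]
This proves (i).\qed

\section{Proofs, III: the lower bounds}\label{s6}

In all the models compared below, $\sup_{t\le1}|X_t|$ is bounded in probability, uniformly in $n$. Let $\chi_R$ be a smooth compactly supported function equal to one on $[-R,R]$. For large $R$, multiplying $a$ by $\chi_R$ changes each law arbitrarily little in total variation. We make this change. Proposition \ref{pA} then allows us to replace each sample by the explicit Markov chain \eqref{chain}. The Hellinger distance $\mathsf H$ is defined in Appendix \ref{sA}.

\subsection{Proof of Theorem \ref{t2}}

Take any $\theta_n$ with $|\theta_n-\theta_0|=c/\rho_n$. Under $(\theta,\sigma)$ the chain is built from the drift $A=a(\theta;\cdot)+b_n\sigma$ and the noise $Z^n$.

If $|b_n|\le ns_n$, take $\sigma_n=\sigma$. The two flows differ at time $h$ by at most $Ch|\theta_n-\theta_0|\le Cc\,s_n/\sqrt n$.

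If $|b_n|>ns_n$, take
\[
\sigma_n=\sigma-\{a(\theta_n;\cdot)-a(\theta_0;\cdot)\}/b_n,
\]
where $a$ includes the factor $\chi_R$. Then the two drifts $A$ coincide, and $\|\sigma_n-\sigma\|_{C^{p-2,1}}\le Cc/\sqrt n$.

In both cases, \eqref{fisher} bounds $\mathsf H^2$ between the transition kernels by $Cc^2/n$. So $\mathsf H^2\le Cc^2$ for the chains. Choose first $R$ large and then $c$ small.\qed

\subsection{Proof of Theorem \ref{t3}(ii) and (iii)}

Let $\theta_0$ be the centre of $\mathcal K$, let $s=h^{1/\al}$, and let $S$ be the standard symmetric stable process. Take a non-negative $\nu_+\in\mathcal N$, its reflection $\nu_-$, and a number $B>0$. Let $W_t$ be the sum of the jumps of an independent Poisson measure with intensity $dt\,\nu_+(dz)$, minus $Bt$. Put $\theta_\pm=\theta_0\mp Bv$. By Assumption \ref{AN}, under $\P_{\theta_\pm,\nu_\pm}$ the process $X$ solves
\[
dX_t=a(\theta_0;X_t)\,dt+\sigma(X_{t-})\,d(S\pm W)_t.
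\]
The two chains are the same function of the increments of $S\pm W$. Suppose that
\begin{equation}\label{need}
\E W_h^2\le Cs^2,\qquad\mathsf H^2(S_h+W_h,\,S_h-W_h)=o(h).
\end{equation}
Then the total variation distance between the two samples tends to zero. So, under one of the two laws, any estimator errs by at least $B|v|$ with probability at least $1/2-o(1)$.

\medskip\noindent\emph{Part (ii).} Fix $\eps\in(0,1)$ and let $\nu_*$ be the measure of Lemma \ref{lB}. The function $w(z)=\sin^2(\eps z/2)/(\eps z/2)^2$ takes values in $[0,1]$, and it is the characteristic function of a symmetric law on $[-\eps,\eps]$. Hence $w\nu_*$ has finite first and second absolute moments, and
\[
\int\sin(uz)\,w(z)\,\nu_*(dz)=K_\beta u,\qquad|u|\le1-\eps.
\]
Put
\[
U=(1-\eps)^{-1}\{(\gamma+\eps)n\log n\}^{1/\al},\qquad B=LK_\beta U^{\beta-1}.
\]
Let $\nu_+$ be $LU^\beta$ times the image of $w\nu_*$ under $z\mapsto z/U$. Then $\nu_+\in\mathcal N$, and $\int\sin(uz)\nu_+(dz)=Bu$ for $|u|\le(1-\eps)U$. So the characteristic function of $W_h$ is real on this band. In other words,
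\[
g(u):=\E\sin(uW_h/s)=0\qquad\text{for }|u|\le V:=\{(\gamma+\eps)\log n\}^{1/\al}.
\]
Put $\iota=hU^\beta=n^{\beta/\al-1+o(1)}$. Since $Us\ge1$ for large $n$, we have $\E|W_h/s|+\E(W_h/s)^2\le C\iota$. Hence $|g(u)|\le C\iota|u|$ and $|g'|+|g''|\le C\iota$.

Let $p_\pm$ be the densities of $(S_h\pm W_h)/s$. The stable density is at least $c(1+|x|)^{-1-\al}$, and $\P(|W_h|\le s)\to1$. So $p_\pm(x)\ge c/(1+x^4)$. The Fourier transform of $p_+-p_-$ is $2\ii e^{-|u|^\al}g(u)$, which is $C^2$ because it vanishes near zero. By Plancherel's identity,
\[
\mathsf H^2(p_+,p_-)\le C\int(1+x^4)(p_+-p_-)^2dx\le C\iota^2\int_V^\infty u^6e^{-2u^\al}du=n^{-1-2\eps+o(1)}.
\]
Thus \eqref{need} holds. Also $\theta_\pm\in\mathcal K$ for large $n$. The ratio $B|v|/d_n$ does not depend on $n$ and tends to $1$ as $\eps\to0$. This proves (ii).

\medskip\noindent\emph{Part (iii).} Let $B|v|$ be the radius of $\mathcal K$. Take $\nu_+(dz)=Lz^{-2}dz$ on $[h^5,h^5e^{B/L}]$. Since $\beta\ge1$, we have $\nu_+\in\mathcal N$ for large $n$. Moreover $\int z\,\nu_+(dz)=B$, so $W$ is a martingale and $\E W_h^2\le Ch^6$. The stable density has an integrable derivative. Therefore
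\[
\mathsf H^2(p_+,p_-)\le\|p_+-p_-\|_1\le C\,\E|W_h|/s\le Ch^{3-1/\al}=o(h),
\]
because $\al>1$. Again \eqref{need} holds.\qed

\appendix

\section{Approximation in Hellinger distance}\label{sA}

We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and we identify random variables with their laws. The function $\mathsf H^2$ is jointly convex, and $\mathsf H$ dominates the total variation distance. Suppose that two Markov kernels satisfy $\mathsf H^2\le\eps$ at every point. Then the $n$-step chains with a common starting point have affinity at least $(1-\eps/2)^n$, so they satisfy $\mathsf H^2\le n\eps$.

Let $s\asymp h^{1/\al}$. Let $S$ be the L\'evy process with L\'evy measure \eqref{stable} in which exactly the jumps of size at most $s$ are compensated. Let $W$ be an independent L\'evy process with $\E W_h^2\le Cs^2$, and put $Y=S+W$. Let $A$ satisfy
\[
\lambda:=h(\|A\|_\infty+\mathrm{Lip}\,A)\le Ch^{1/2+c}.
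\]
Let $\sigma$ be positive, with $\sigma$, $1/\sigma$ and $\mathrm{Lip}\,\sigma$ bounded by $C$. All these objects may depend on $n$, but the constants may not. Let $g_t(x)$ be the flow of $A$. We compare the solution of $dX=A(X)dt+\sigma(X_-)dY$ with the chain
\begin{equation}\label{chain}
\bar X_{i+1}=g_h(\bar X_i)+\sigma(\bar X_i)(Y_{(i+1)h}-Y_{ih}),\qquad\bar X_0=X_0.
\end{equation}

\begin{prp}\label{pA}
We have $\mathsf H\big((X_{ih})_{i\le n},(\bar X_i)_{i\le n}\big)\to0$. Moreover,
\begin{equation}\label{fisher}
\mathsf H^2\big(Y_h,(1+t)Y_h+sy\big)\le C(t^2+y^2),\qquad t,y\in\R.
\end{equation}
\end{prp}

Cl\'ement \cite{Cl} proved such an approximation, with rates, for $C^3$ coefficients and a smooth symmetric L\'evy density. We need skewed noise and singular perturbations $W$, so we give a different proof. It uses one of the largest jumps as the only source of smoothness.

\begin{lem}\label{lA}
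Let $\Xi$ have a density $\varphi$ supported in $[1,4]$, with $\sqrt\varphi$ Lipschitz. For every $e$ in the Sobolev space $H^1[0,5]$,
\[
\mathsf H^2(\Xi+e(\Xi),\Xi)\le C\|e\|_{H^1}^2 .
\]
\end{lem}

\begin{proof}
We may assume $\|e\|_\infty\le1$, since otherwise the bound is trivial. Let $\Psi$ be the running maximum of $z+e(z)$ on $[0,5]$. It is absolutely continuous, and $|\Psi(z)-z|\le\|e\|_\infty$. Almost everywhere on the set $\{\Psi(z)=z+e(z)\}$ we have $\Psi'-1=e'$. On each complementary interval $\Psi'=0$, and the mean of $e'$ is at most $-1$. Hence $\|\Psi'-1\|_2\le\|e'\|_2$.

On the set $\{\Psi'>0\}$, the map $z+e(z)$ equals $\Psi$ and is injective. By a change of variables, the affinity of the two laws is at least $\int\sqrt{\varphi\tilde\varphi}$, where $\tilde\varphi=\varphi(\Psi)\Psi'$. Since $\Psi(0)\le1$ and $\Psi(5)\ge4$, $\tilde\varphi$ is a probability density. Using $|1-\sqrt x|\le|1-x|$, we get
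\[
\mathsf H\le\|\sqrt\varphi-\sqrt{\tilde\varphi}\|_2\le C(\|e\|_\infty+\|e'\|_2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pA}]
Take a smooth $\zeta\ge0$ supported in $[1,4]$ with $\sum_{j\in\mathbb Z}\zeta(2^{-j}z)=1$ for $z>0$. Let $\varphi$ be the density proportional to $\zeta(z)z^{-1-\al}$. Its square root is Lipschitz, because $\varphi$ is non-negative, smooth and compactly supported. The jumps of $S$ can be realized as $\pm2^j\Xi$, where the times, signs and levels $2^j$ form a Poisson measure and the marks $\Xi$ are i.i.d.\ with density $\varphi$.

Let $\ell$ be the largest level in $[0,h]$, and let $T$ be the time of the first jump at that level. Then
\begin{equation}\label{ell}
\P(\ell>r)\le Chr^{-\al},\qquad\P(\ell<r)\le\exp(-chr^{-\al}).
\end{equation}
Condition on $\ell$, on $T$ and on the sign of that jump, say $+$. Then $Y_t=Y_t'+\ell\,\Xi\,1_{t\ge T}$, where $\Xi$ is independent of $Y'$. The remaining jumps of $S$ form a Poisson measure. Its intensity is at most $dt\,\mu(dz)$, equals it on $|z|\le\ell$, and vanishes on $|z|>4\ell$. So, in conditional $L^2$-norms, $\|\int_0^tF\,dY'\|_2\le\omega\sup_u\|F_u\|_2$ for $t\le h$, where
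\[
\omega=C\Big\{(h\ell^{2-\al})^{1/2}+h\int_{s\wedge\ell}^{s\vee4\ell}z^{-\al}dz+s\Big\}\le C\ell(1+s/\ell)^3.
\]

To prove \eqref{fisher}, condition also on $Y'$ and apply Lemma \ref{lA} with $e(z)=tz+(tY_h'+sy)/\ell$. Then average, using the convexity of $\mathsf H^2$. The resulting bound is $C(t^2+y^2)\E(1+s/\ell)^6$, and this expectation is bounded by \eqref{ell}.

For the first assertion it suffices to show $\mathsf H^2(X_h,\bar X_1)=o(h)$, uniformly in $X_0=x$. Fix a small $\eps>0$ and let $G=\{h^\eps s\le\ell\le h^{-\eps}\}$. By \eqref{ell}, $\P(G^c)=o(h)$. On $G$ the middle term of $\omega$ is at most $Ch^{\min(1,1/\al)-2\eps}$, and $\omega\to0$ uniformly. Splitting at $\ell=\sqrt s$ gives
\[
\E[\ell^{2-\al};G]\le s^{1-\al/2}+Ch^{1/2-2\eps}.
\]
Hence $\E[(\omega+\lambda)^2;G]\le Ch^{1+c'}$, where $c'>0$ does not depend on the small number $\eps$.

On $G$, let $X^z$ be the solution with $\Xi$ replaced by $z\in[0,5]$. Define $e(z)$ by
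\[
X_h^z=g_h(x)+\sigma(x)\{Y_h'+\ell(z+e(z))\}.
\]
The value $X_{T-}$ does not depend on $z$, and
\[
\ell\sigma(x)e(z)=\int_0^h\{A(X_t^z)-A(g_t)\}dt+\int_0^h\{\sigma(X_{t-}^z)-\sigma(x)\}dY_t'+\{\sigma(X_{T-})-\sigma(x)\}\ell z.
\]
Since $\omega+\lambda$ is small, the equation gives
\[
|g_t-x|\le\lambda,\qquad\|X_t^z-g_t\|_2\le C(\omega+\ell1_{t\ge T}),\qquad\|X_t^z-X_t^{z'}\|_2\le C\ell|z-z'|.
\]
Consequently,
\[
\|e(z)\|_2\le C(\omega+\lambda)(1+\omega/\ell),\qquad\|e(z)-e(z')\|_2\le C(\omega+\lambda)|z-z'|.
\]
A Lipschitz map into a Hilbert space is the integral of its derivative. So $e$ has a version in $H^1[0,5]$, and the conditional mean of $\|e\|_{H^1}^2$ is at most $Ch^{-6\eps}(\omega+\lambda)^2$.

Given $Y'$, the variables $X_h$ and $\bar X_1$ are the images of $\Xi+e(\Xi)$ and $\Xi$ under the same affine map. By Lemma \ref{lA} and convexity,
\[
\mathsf H^2(X_h,\bar X_1)\le2\P(G^c)+Ch^{1+c'-6\eps},
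\]
which is $o(h)$ for small $\eps$.
\end{proof}

\section{The least favourable nuisance measure}\label{sB}

The next lemma shows that the first bound in \eqref{I} is attained by a measure that imitates a drift exactly on a whole band of frequencies. The proof uses an interpolation formula of M.~Riesz type; see \cite[Chapter 11]{Boas}.

\begin{lem}\label{lB}
For $\beta\in(0,1)$ there is a non-negative measure $\nu_*$ on $\R\setminus\{0\}$ such that
\[
\nu_*(|z|>r)\le r^{-\beta}\quad(r>0),\qquad\int\sin(uz)\,\nu_*(dz)=K_\beta u\quad(|u|\le1).
\]
\end{lem}

\begin{proof}
Let $z_k=(k+\frac12)\pi$ for $k\ge0$. The functions $\sin(uz_k)$ form an orthonormal basis of the odd functions in $L^2[-1,1]$. Computing coefficients, we get for $|u|\le1$ and $0<r<z_0$ the uniformly convergent expansions
\begin{equation}\label{riesz}
u=\sum_k\frac2{z_k^2}(-1)^k\sin(uz_k),\qquad\sin(ur)=\sum_k\frac{2r\cos r}{z_k^2-r^2}(-1)^k\sin(uz_k).
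\end{equation}
Taking $u=1$ shows that the positive numbers $2r\cos r/(z_k^2-r^2)$ sum to $\sin r$. Define
\[
q_k=\frac{2K_\beta}{z_k^2}-2\beta\int_0^{z_0}\frac{r^{-\beta}\cos r}{z_k^2-r^2}\,dr,\qquad
\nu_*(dz)=\beta z^{-1-\beta}1_{0<z<z_0}\,dz+\sum_kq_k\,\delta_{(-1)^kz_k}(dz).
\]
The required identity follows from \eqref{riesz} and Fubini's theorem.

Integration by parts gives $(1-\beta)K_\beta=\int_0^{z_0}r^{1-\beta}\sin r\,dr$. Therefore
\[
q_k=\frac2{z_k^2}\int_0^{z_0}r^{1-\beta}\Big(\sin r-\frac{\beta r\cos r}{z_k^2-r^2}\Big)dr.
\]
The expression in parentheses lies between $0$ and $\sin r$. So $0\le q_k\le2z_0^{1-\beta}/z_k^2$.

The identity at $u=1$ and another integration by parts give
\[
\sum_kq_k=K_\beta-\beta\int_0^{z_0}r^{-1-\beta}\sin r\,dr=z_0^{-\beta}.
\]
Hence $\nu_*(|z|>r)=r^{-\beta}$ for $r<z_0$. Finally, let $z_{k-1}\le r<z_k$ with $k\ge1$. Using $\sum_{j\ge k}(j+\frac12)^{-2}\le1/k$ and $\pi k\ge2k+1$, we get
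\[
\nu_*(|z|>r)=\sum_{j\ge k}q_j\le\frac{z_0^{-\beta}}{\pi k}\le\frac{z_0^{-\beta}}{(2k+1)^\beta}=z_k^{-\beta}\le r^{-\beta}.\qedhere
\]
\end{proof}

\end{document}
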